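# Mean-Aggregation GNNs and the Modal Alternation Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schönherr and Lutz proved that graph neural networks (GNNs) with mean aggregation, continuous combination functions, and threshold classification express exactly alternation-free modal logic, relative to MSO. They also showed that simple networks with ReLU, truncated ReLU, or sigmoid activation attain this bound. We show that their theorem is the first level of an exact hierarchy. With $k$ piecewise continuous layers and any number of continuous ones, the expressive power relative to MSO is that of modal logic with $k$ alternations. Admitting piecewise continuous classification functions yields exactly the Boolean closure of this fragment. All these classes are distinct, and the hierarchy collapses if piecewise continuity is replaced by semicontinuity. Every level is attained by simple networks that use step activation in $k$ layers and an arbitrary continuous non-affine activation function elsewhere. In particular, the theorem of Schönherr and Lutz holds for a continuous activation function if and only if that function is not affine.

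## 1 Introduction

A graph neural network (GNN) classifies a vertex by repeatedly combining its feature vector with an aggregate of the vectors of its neighbors. Which properties can be recognized in this way depends on the aggregation, combination, and classification functions. Logic is a precise tool for measuring this dependence. Barceló et al. (2020) showed that the first-order properties recognized with sum aggregation are those of graded modal logic.

Schönherr and Lutz (2026) carried out the corresponding analysis for mean aggregation, relative to monadic second-order logic (MSO). Unrestricted Mean-GNNs express exactly modal logic (ML). Their main theorem says that with continuous combination functions and threshold classification, only alternation-free modal logic (AFML) remains, and that simple GNNs with ReLU, truncated ReLU, or sigmoid activation express all of it.

This leaves two gaps. First, many operations in neural networks are not continuous. Examples are rounding, hard gating, argmax, and the normalization $x\mapsto x/\|x\|_2$ of GraphSAGE (Hamilton, Ying, and Leskovec 2017). Once one of them occurs, the above results give only the upper bound ML. Second, the translation from AFML covers three activation functions, and Schönherr and Lutz ask about wider classes. We close both gaps; see Table 1. All results are in the uniform setting, where one GNN must work on all graphs.

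| Discontinuous layers | Classification | Power relative to MSO | Activation in the continuous layers |
|---|---|---|---|
| none | threshold | $\mathrm{AFML}=\mathrm{ML}_1$ † | ReLU, truncated ReLU, sigmoid † |
| $k\ge0$, piecewise continuous | threshold | $\mathrm{ML}_{k+1}$ (Th. 4) | any non-affine (Th. 2, 3) |
| $k\ge0$, piecewise continuous | piecewise continuous | $\mathrm B\Sigma_{k+1}$ (Th. 4) | any non-affine (Th. 3) |
| one, semicontinuous | threshold | ML (Th. 6) | – |
| unrestricted | unrestricted | ML † | – |

*Table 1: Summary. Entries marked † are due to Schönherr and Lutz (2026).*

Our main result is that *each discontinuous layer contributes exactly one alternation between diamonds and boxes*. The discontinuous layers may compute any piecewise continuous function, including unbounded ones and arbitrary compositions of the operations listed above. With $k$ such layers, we obtain exactly the fragment $\mathrm{ML}_{k+1}$ of ML that allows $k$ alternations. Thus some formulas of modal depth $d$ require $d$ discontinuous layers, however deep and wide the rest of the network is. If the classification function may also be piecewise continuous, we obtain exactly the Boolean closure $\mathrm B\Sigma_{k+1}$ of $\mathrm{ML}_{k+1}$.

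Our translations from logic to GNNs work for every continuous activation function that is not affine. This includes tanh, GELU, softplus, non-affine polynomials, and nowhere differentiable functions. Affine functions fail already for AFML.

**Related Work.** The closest work is (Schönherr and Lutz 2026). We use their upper bound ML and two of their ideas: representing truth by positive values, and hiding new successors among many copies of old ones. Kuusisto and Lutz (2026) survey the area. They also prove that GNNs with max aggregation express ML with every continuous non-polynomial activation function, by an approximation argument that exploits properties of max. With sum aggregation, the choice among non-linear activation functions matters (Khalife and Tonelli-Cueto 2025; Barceló et al. 2025). The latter paper also shows that affine sum networks are not closed under conjunction. Counting with mean aggregation is studied by Sälzer, Bergsträßer, and Lin (2026).

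Up to the treatment of $\Box\bot$, our modal fragments are the logics of the nested simulations of Groote and Vaandrager (1992). Piecewise continuous functions are known in real analysis as Baire\* 1 functions (O'Malley 1976). Second differences have been used to approximate multiplication in neural networks (Lin, Tegmark, and Rolnick 2017), and generic weights to separate multisets with analytic activation functions (Amir et al. 2023). We use both ideas, but need exact zero sets and assume no smoothness.

## 2 Preliminaries

**Graph Neural Networks.** Fix a finite non-empty set $\Pi$ of vertex labels. Graphs are finite and directed, and each vertex carries a subset of $\Pi$. A *property* is an isomorphism-closed class of pointed graphs $(G,v)$.

A *Mean-GNN* with $L$ layers consists of combination functions $\mathsf{COM}^\ell:\mathbb R^{2\delta^{\ell-1}}\to\mathbb R^{\delta^\ell}$, for $1\le\ell\le L$, and a classification function $\mathsf{CLS}:\mathbb R^{\delta^L}\to\{0,1\}$. The initial feature vector $x^0_v$ is the $0/1$-vector of the labels of $v$, and
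$$x^\ell_v=\mathsf{COM}^\ell(x^{\ell-1}_v,\,y^{\ell-1}_v).$$
Here $y^\ell_v$ is the mean of $x^\ell_u$ over the successors $u$ of $v$, and is $0$ if there are none. The GNN accepts $(G,v)$ if $\mathsf{CLS}(x^L_v)=1$. A *threshold* is a classification function that tests $x_i>c$ (*strict*) or $x_i\ge c$ (*non-strict*).

A function $g:\mathbb R^m\to\mathbb R^n$ is *piecewise continuous* if $\mathbb R^m$ is a countable union of closed sets $C$ such that each restriction $g|_C$ is continuous. An example is the *step function* $H$, with $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise: use the sets $(-\infty,0]$ and $[1/i,\infty)$ for $i\geq 1$. Further examples are rounding, argmax with fixed tie-breaking, and $x/\|x\|_2$ and $1/x$ with any value at $0$. The class is closed under tupling and composition.

For $A\subseteq\mathbb R^m$, let $\mathrm{Reg}(g,A)$ be the set of all $z\in A$ that have an open neighborhood $U$ such that $g|_{A\cap U}$ is continuous. The following is a standard consequence of Baire's category theorem.

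**Lemma 1.** *If $g$ is piecewise continuous, then $\mathrm{Reg}(g,A)$ is open and dense in $A$, for every $A\subseteq\mathbb R^m$.*

A *Mean$^{k,p}$-GNN* is a Mean-GNN whose combination and classification functions are all piecewise continuous and in which at most $k$ combination functions are not continuous. It is a *Mean$^{k,t}$-GNN* if, in addition, $\mathsf{CLS}$ is a threshold. The Mean$^{0,t}$-GNNs are the Mean$^{c,t}$-GNNs of Schönherr and Lutz.

A layer is *simple with activation $f$* if $\mathsf{COM}(x,y)=f(xC+yA+b)$ for real matrices $C,A$ and a real vector $b$, with $f$ applied to each component. For continuous $f$, a Mean$^{k,p}$-GNN is *$f$-simple* if all its layers are simple, at most $k$ have activation $H$, and the others have activation $f$.

**Modal Logic.** ML formulas are built from $\Pi$ using Boolean connectives and $\Diamond$, where $\Diamond\varphi$ says that some successor satisfies $\varphi$. We write $\Box\varphi$ for $\neg\Diamond\neg\varphi$, $\top$ for $P\vee\neg P$, and $\bot$ for $P\wedge\neg P$. Let $\Sigma_0=\Pi\cup\{\Box\bot\}$, and define $\Sigma_{k+1}$ by
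$$\varphi::=\alpha\mid\neg\alpha\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\qquad(\alpha\in\Sigma_k).$$
Let $\mathrm{co}\Sigma_k$ consist of the negations of $\Sigma_k$ formulas, let $\mathrm{ML}_k=\Sigma_k\cup\mathrm{co}\Sigma_k$, and let $\mathrm B\Sigma_k$ be the Boolean closure of $\Sigma_k$. For instance, $\Diamond\Box P$ is in $\Sigma_2$ and $\Diamond\Box\Diamond P$ is in $\Sigma_3$. Since $\neg\Box\bot\equiv\Diamond\top$, the fragments $\Sigma_1$, $\mathrm{co}\Sigma_1$, and $\mathrm{ML}_1$ are, up to equivalence, the fragments AFML[1], AFML[2], and AFML of Schönherr and Lutz.

**Expressive Power.** We identify a logic or a class of GNNs with the class of properties that it defines. The fragments above form a strict hierarchy. This is known for nested simulations, and the appendix has a proof for our variant.

**Lemma 2.** *For $k\ge1$, $\mathrm{ML}_k\subsetneq\mathrm B\Sigma_k\subsetneq\mathrm{ML}_{k+1}$. All formulas of modal depth at most $k$ are expressible in $\mathrm B\Sigma_k$, but not all of them in $\mathrm{ML}_k$.*

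We rely on two earlier results.

**Theorem 1** (Schönherr and Lutz 2026).

1. *Mean-GNN $\cap$ MSO $\subseteq$ ML, for arbitrary combination and classification functions.*
2. *Every ML formula is equivalent to a Mean-GNN with continuous combination functions that accepts if and only if a designated output component is irrational.*

**Trees.** Trees are finite and labeled, their edges point away from the root, and they are evaluated at the root. The *children* of a tree are the subtrees rooted at the successors of its root. Trees $s,t$ are *bisimilar*, written $s\sim t$, if their roots have the same labels and every child of either is bisimilar to a child of the other. Bisimilar trees have the same height and satisfy the same ML formulas. The set $\mathcal T_L$ of trees of height at most $L$ has finitely many $\sim$-classes.

The unraveling $\mathrm{Unr}^L(G,v)\in\mathcal T_L$ is the tree of all walks of length at most $L$ from $v$. A property is *$L$-local* if it never distinguishes $(G,v)$ from $\mathrm{Unr}^L(G,v)$. Formulas of modal depth at most $L$ define $L$-local properties, and so do GNNs with $L$ layers (Barceló et al. 2020).

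We write $s\preceq_k t$ if every $\Sigma_k$ formula true in $s$ is true in $t$, and $s\approx_k t$ if $s\preceq_k t\preceq_k s$. By the grammar, $s\preceq_{k+1}t$ implies $s\approx_k t$.

**Lemma 3.** *Let $k\ge1$, and let $Q$ be an $L$-local property that is definable in ML.*

1. *If $s\preceq_k t$, then for every child $s'$ of $s$ there is a child $t'$ of $t$ with $s'\preceq_k t'$.*
2. *If $s\in Q$ and $s\preceq_k t$ imply $t\in Q$ for all $s,t\in\mathcal T_L$, then $Q$ is definable in $\Sigma_k$.*
3. *If $s\in Q$ and $s\approx_k t$ imply $t\in Q$ for all $s,t\in\mathcal T_L$, then $Q$ is definable in $\mathrm B\Sigma_k$.*

## 3 Continuous Setting

The result of this section determines the continuous activation functions for which the theorem of Schönherr and Lutz holds.

**Theorem 2.** *Let $f:\mathbb R\to\mathbb R$ be continuous. Then*
$$f\text{-simple Mean}^{0,t}\text{-GNN}\cap\mathrm{MSO}=\mathrm{AFML}$$
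*if and only if $f$ is not affine. For affine $f$, the formula $\Diamond P\wedge\Diamond\neg P$ is not expressible.*

We represent falsity by $0$ and truth by positive values. Since a mean can be positive and yet arbitrarily small, no approximation error is tolerable, and universal approximation theorems do not suffice. The hard case is conjunction. For it we use the second difference
$$\Delta_b(u,w)=f(b+u+w)-f(b+u)-f(b+w)+f(b),$$
which vanishes when $u=0$ or $w=0$. For an irregular $f$, it may have many other zeros. However, a GNN only ever computes countably many values, and Point 3 of the next lemma lets us avoid the unwanted zeros on all of them. Point 2 repairs the sign, and Point 1 passes values through a layer.

**Lemma 4.** *Let $f$ be continuous and not affine.*

1. *There are $a,\eta$ such that $f(a+\eta x)>f(a)$ for all $x\in(0,1]$.*
2. *There is a function $\tau(x)=c_0+\sum_{i=1}^4c_if(a_i+b_ix)$ with $\tau(0)=0$ and $\tau(x)>0$ for $0<|x|\le1$.*
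3. *For every countable $S\subseteq(0,1]$, there are $b,p,q$ such that $\Delta_b(px,qy)\ne0$ for all $x,y\in S$.*

Point 3 rests on a dichotomy. If the graph of $f$ is covered by a certain countable family of lines, then $f$ has a ReLU-like corner and we can compute $\min(x,y)$. Otherwise, we take $(b,f(b))$ outside these lines, and generic $p,q$ work.

Lemma 4 provides $\wedge$, $\vee$, and $\Diamond$. A step layer turns all positive values into $1$, after which negation is an affine operation. We can therefore state the translation for all levels at once. Theorem 2 uses the case $k=0$.

**Theorem 3.** *Let $f$ be continuous and not affine, and let $k\ge0$. Every formula in $\Sigma_{k+1}$ (resp. $\mathrm{co}\Sigma_{k+1}$) is equivalent to an $f$-simple Mean$^{k,t}$-GNN with a strict (resp. non-strict) threshold. Every formula in $\mathrm B\Sigma_{k+1}$ is equivalent to an $f$-simple Mean$^{k,p}$-GNN.*

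## 4 Piecewise Continuous Setting

We now state the main theorem of the paper.

**Theorem 4.** *For all $k\ge0$ and all continuous non-affine $f$,*

1. *Mean$^{k,t}$-GNN $\cap$ MSO $\subseteq\mathrm{ML}_{k+1}\subseteq f$-simple Mean$^{k,t}$-GNN;*
2. *Mean$^{k,p}$-GNN $\cap$ MSO $\subseteq\mathrm B\Sigma_{k+1}\subseteq f$-simple Mean$^{k,p}$-GNN.*

The main theorem of Schönherr and Lutz is Point 1 for $k=0$ and three choices of $f$. Thresholds are piecewise continuous, and a classification function can be turned into an additional layer. Together with Lemma 2, this gives the following.

**Corollary 1.** *For all $k\ge0$, both absolutely and relative to MSO,*
$$\text{Mean}^{k,t}\text{-GNN}\subsetneq\text{Mean}^{k,p}\text{-GNN}\subsetneq\text{Mean}^{k+1,t}\text{-GNN}.$$
*Moreover, Mean$^{k,t}$-GNNs express all ML formulas of modal depth at most $d$ if and only if $k\ge d$.*

The second inclusions in Theorem 4 are given by Theorem 3. For the first inclusions, the argument for continuous GNNs is not enough. It depends on the fact that adding a small proportion of successors changes all feature vectors only a little. Now a hidden layer may test whether exactly half of the successors satisfy $P$, or it may invert a tiny value. Such a test need not be MSO-definable, even when the output of the GNN is.

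Instead, we construct a family of trees on which the discontinuities are harmless and which represents every bisimulation class. This family shrinks once for each discontinuous layer.

Fix a Mean$^{k,p}$-GNN with $L$ layers, and let $\mathcal T=\mathcal T_L$. As the logics grow with $k$, we may assume that exactly $k$ layers $\ell_1<\dots<\ell_k$ are discontinuous. Put $\ell_{k+1}=L+1$. For $t\in\mathcal T$, let $x^\ell(t)$ and $y^\ell(t)$ be the vectors at the root of $t$. For $0\le j\le k$, define
$$X_j(t)=(x^\ell(t))_{0\le\ell<\ell_{j+1}},\qquad Y_j(t)=(y^\ell(t))_{0\le\ell<\ell_{j+1}},\qquad Z_j(t)=(X_j(t),Y_j(t)).$$
Thus $Y_j(t)$ is the mean of $X_j$ over the children of $t$. For $j<k$, the vector $Z_j(t)$ contains the input of layer $\ell_{j+1}$, and $Z_k(t)$ contains the output $x^L(t)$.

**Definition 1.** A set $D\subseteq\mathcal T$ is *$j$-stable* if the following hold.

- **(S1)** All children of members of $D$ are in $D$.
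- **(S2)** Every tree in $\mathcal T$ is bisimilar to a member of $D$.
- **(S3)** Let $s\in D$, and let $t_1,t_2,\ldots\in\mathcal T$ be such that $t_n\approx_j s$, all children of $t_n$ are in $D$, and $Y_j(t_n)\to Y_j(s)$. Then $t_n\in D$ for all large $n$, and $X_j(t_n)\to X_j(s)$.

Inside a stable set, we can imitate the scaling and extension construction of Schönherr and Lutz. No bound on the feature vectors is needed.

**Lemma 5.** *Let $D$ be $j$-stable, $s\in D$, $t\in\mathcal T$, and $s\preceq_{j+1}t$. Then there are $t_1,t_2,\ldots\in D$ with $t_n\sim t$ and $Z_j(t_n)\to Z_j(s)$.*

The key step is the existence of stable sets.

**Lemma 6.** *For every $j$ with $0\le j\le k$, there is a $j$-stable set.*

To pass from $j$ to $j+1$, we consider each $\approx_{j+1}$-class separately. By Lemma 1, the next discontinuous layer is continuous on a dense open subset of the inputs that arise in this class. By Lemma 5, every bisimulation class inside it produces a dense set of inputs, and therefore meets that open subset. We move the root into the open subset first. We then treat its children in the same way, using perturbations so small that the root stays there. Details are in Appendix C.

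**Theorem 5.** *Let $Q$ be an MSO-definable property that is defined by a Mean$^{k,p}$-GNN. Then $Q$ is definable in $\mathrm B\Sigma_{k+1}$. If the GNN uses a strict (resp. non-strict) threshold, then $Q$ is definable in $\Sigma_{k+1}$ (resp. $\mathrm{co}\Sigma_{k+1}$).*

*Proof.* The property $Q$ is $L$-local. By Theorem 1, it is definable in ML and hence invariant under $\sim$. By Lemma 6, there is a $k$-stable set $D$.

Suppose first that $\mathsf{CLS}$ is a strict threshold. Let $s,t\in\mathcal T$ with $s\in Q$ and $s\preceq_{k+1}t$. By (S2), we may assume that $s\in D$. Lemma 5 yields trees $t_n\sim t$ with $x^L(t_n)\to x^L(s)$. The set of accepted vectors is open, so $t_n\in Q$ for large $n$. Hence $t\in Q$, and Point 2 of Lemma 3 applies. For a non-strict threshold, the set of rejected vectors is open, and the same argument applies to the complement of $Q$.

Now let $\mathsf{CLS}$ be piecewise continuous, and let $s,t\in\mathcal T$ with $s\approx_{k+1}t$. By (S2), the set
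$$A=\{x^L(r)\mid r\in D,\ r\approx_{k+1}s\}$$
is non-empty. By Lemma 1, there is an $r\in D$ with $r\approx_{k+1}s$ and $x^L(r)\in\mathrm{Reg}(\mathsf{CLS},A)$. Being $0/1$-valued, $\mathsf{CLS}$ is constant on a neighborhood of $x^L(r)$ in $A$.

Since $r\preceq_{k+1}s$ and $r\preceq_{k+1}t$, Lemma 5 yields trees $s_n\sim s$ and $t_n\sim t$ in $D$ whose outputs converge to $x^L(r)$. These outputs lie in $A$. For large $n$, both $s_n$ and $t_n$ are therefore classified like $r$. Hence $s\in Q$ if and only if $t\in Q$, and Point 3 of Lemma 3 applies. ∎

This completes the proof of Theorem 4. The assumption on the discontinuous layers cannot be replaced by semicontinuity. In particular, it cannot be weakened to being a pointwise limit of continuous functions.

**Theorem 6.** *Every ML formula is equivalent to a Mean-GNN with threshold classification in which one combination function is upper semicontinuous and all others are continuous.*

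*Proof.* Given $\varphi$, take the GNN for $\neg\varphi$ from Point 2 of Theorem 1. Its designated component is rational exactly when $\varphi$ holds. Append a layer that applies Thomae's function to this component. That function maps a reduced fraction $p/q$ with $q>0$ to $1/q$, maps irrationals to $0$, and is upper semicontinuous. Accept if the result is positive. ∎

## 5 Conclusion

Relative to MSO, the number of piecewise continuous layers in a Mean-GNN corresponds exactly to the number of modal alternations, and the choice of the continuous non-affine activation function is immaterial. Several questions remain. Our characterizations are relative to MSO, and we do not provide the absolute ones that Schönherr and Lutz ask for. The construction of stable sets uses that the feature vector of a vertex in a tree depends only on its subtree, so undirected graphs and global readout need further ideas. Finally, Lemma 4 may choose real weights non-constructively, and we do not know for which activation functions rational weights suffice.

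## References

Amir, T.; Gortler, S. J.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural Injective Functions for Multisets, Measures and Graphs via a Finite Witness Theorem. In *NeurIPS*.

Barceló, P.; Geerts, F.; Lanzinger, M.; Pakhomenko, K.; and Van den Bussche, J. 2025. A Logical View of GNN-Style Computation and the Role of Activation Functions. arXiv:2512.19332.

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J. L.; and Silva, J. P. 2020. The Logical Expressiveness of Graph Neural Networks. In *ICLR*.

Groote, J. F.; and Vaandrager, F. 1992. Structured Operational Semantics and Bisimulation as a Congruence. *Information and Computation* 100(2): 202–260.

Hamilton, W. L.; Ying, R.; and Leskovec, J. 2017. Inductive Representation Learning on Large Graphs. In *NIPS*.

Khalife, S.; and Tonelli-Cueto, J. 2025. Is Uniform Expressivity Too Restrictive? Towards Efficient Expressivity of GNNs. In *ICLR*.

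Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.

Lin, H. W.; Tegmark, M.; and Rolnick, D. 2017. Why Does Deep and Cheap Learning Work So Well? *Journal of Statistical Physics* 168: 1223–1247.

O'Malley, R. J. 1976. Baire\* 1, Darboux Functions. *Proceedings of the AMS* 60: 187–192.

Sälzer, M.; Bergsträßer, P.; and Lin, A. W. 2026. The Polynomial Counting Capabilities of Message Passing Neural Networks. arXiv:2605.10393.

Schönherr, M.; and Lutz, C. 2026. Logical Characterizations of GNNs with Mean Aggregation. In *AAAI*. Extended version: arXiv:2507.18145.

## A Proofs for Section 2

### Proof of Lemma 1

Openness is immediate from the definition. For density, let $V$ be an open set that meets $A$, and let $C_1,C_2,\ldots$ be closed sets that witness piecewise continuity. Write $\overline A$ for the closure of $A$. The set $\overline A\cap V$ is a non-empty open subset of a complete metric space, and it is covered by the $C_i$. By Baire's theorem, there are an index $i$ and an open $U\subseteq V$ with $\emptyset\ne\overline A\cap U\subseteq C_i$. Then $A\cap U$ is non-empty and contained in $\mathrm{Reg}(g,A)$. ∎

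### Proof of Lemma 2

Clearly $\mathrm{ML}_k\subseteq\mathrm B\Sigma_k$, and disjunctive normal form gives $\mathrm B\Sigma_k\subseteq\Sigma_{k+1}$ for all $k\ge0$. A formula of modal depth at most $k+1$ is a Boolean combination of labels and formulas $\Diamond\psi$ with $\psi$ of depth at most $k$. By induction, all formulas of depth at most $k$ are thus expressible in $\mathrm B\Sigma_k$.

For strictness, fix $P\in\Pi$, and put $\alpha_0=P$ and $\alpha_{k+1}=\Diamond\neg\alpha_k$. Then $\alpha_k$ is in $\Sigma_k$ and has depth $k$. Let $s_0$ be a single unlabeled vertex and $t_0$ a single vertex labeled $\{P\}$. Let $s_{k+1}$ have the only child $t_k$, let $t_{k+1}$ have the children $s_k$ and $t_k$, and leave both roots unlabeled. By induction, $t_k\models\alpha_k$ and $s_k\not\models\alpha_k$. Also, $s_0\preceq_0t_0$.

**Claim.** If $s_k\preceq_kt_k$, then $s_{k+1}\approx_kt_{k+1}$ and $s_{k+1}\preceq_{k+1}t_{k+1}$. This remains true if the roots of $s_{k+1}$ and $t_{k+1}$ are both labeled $\{P\}$.

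Every $\Sigma_k$ formula is a Boolean combination of $\Sigma_0$ formulas and formulas $\Diamond\psi$ with $\psi\in\Sigma_k$. The two trees agree on the former. Since $s_k\preceq_kt_k$, each of them satisfies $\Diamond\psi$ if and only if $t_k\models\psi$. This gives $\approx_k$. Every $\Sigma_{k+1}$ formula is a positive Boolean combination of $\Sigma_k$ formulas, their negations, and formulas $\Diamond\psi$. The last kind transfers from $s_{k+1}$ to $t_{k+1}$ because the child of $s_{k+1}$ is a child of $t_{k+1}$. This proves the claim.

It follows that $\alpha_{k+1}$ is not expressible in $\mathrm B\Sigma_k$. For $k\ge1$, let $\beta=(P\wedge\alpha_k)\vee(\neg P\wedge\neg\alpha_k)$, which has depth $k$. It holds in $s_k$ and fails in $t_k$, so it is not expressible in $\Sigma_k$. If both roots are labeled $\{P\}$, the same argument applies to $\neg\beta$. Hence $\beta$ is not expressible in $\mathrm{ML}_k$. ∎

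### Proof of Lemma 3

If Point 1 fails for $s'$, then for each child $t'$ of $t$, some $\psi_{t'}\in\Sigma_k$ holds in $s'$ and fails in $t'$. The $\Sigma_k$ formula $\Diamond\bigwedge_{t'}\psi_{t'}$ then holds in $s$ and fails in $t$, a contradiction.

For Point 2, let $R$ be a finite set of representatives of the $\sim$-classes of $\mathcal T_L$. For $s\in R\cap Q$ and $t\in R\setminus Q$, choose $\varphi_{s,t}\in\Sigma_k$ that holds in $s$ and fails in $t$. Since $Q$ is invariant under $\sim$, the formula $\bigvee_s\bigwedge_t\varphi_{s,t}$ defines $Q$ on $\mathcal T_L$. Empty conjunctions and disjunctions are read as $\top$ and $\bot$.

Treating $\Box\bot$ as an atom, consider the subformulas in the scope of exactly $L$ diamonds. Replace those of the form $\Diamond\psi$ by $\bot$, and replace $\Box\bot$ by $\top$. Truth on $\mathcal T_L$ is unaffected, because vertices at depth $L$ have no successors. The result has modal depth at most $L$, and it is in $\Sigma_k$ up to equivalence since $\top,\bot\in\Sigma_1$. Both this formula and $Q$ are $L$-local, so they agree on all pointed graphs.

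Point 3 is proved in the same way, with $\varphi_{s,t}\in\Sigma_k\cup\mathrm{co}\Sigma_k$. ∎

## B Proofs for Section 3

### Proof of Lemma 4

*Point 1.* Choose $u,w$ with $f(u)<f(w)$. Among the points $a$ of the closed segment between $u$ and $w$ with $f(a)\le f(u)$, take the one closest to $w$. Put $\eta=w-a$. Then $f(a+\eta x)>f(u)\ge f(a)$ for all $x\in(0,1]$.

*Point 2.* A continuous function that satisfies the midpoint equation everywhere is affine. So there are $m$ and $d>0$ with $f(m+d)+f(m-d)\ne2f(m)$. Put $h(x)=\pm\big(f(m+x)+f(m-x)\big)$, choosing the sign such that $h(0)<h(d)=h(-d)$.

Let $e$ be the largest point at which $h$ attains its minimum on $[-d,d]$. Then $e\in(-d,d)$, so $[e-\gamma,e+\gamma]\subseteq[-d,d]$ for some $\gamma>0$. Define
$$\tau(x)=\big(h(e+\gamma x)-h(e)\big)+\big(h(e-\gamma x)-h(e)\big).$$
Then $\tau(0)=0$. For $0<|x|\le1$, both summands are non-negative, and the one whose argument exceeds $e$ is positive.

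*Point 3.* Let $\Lambda$ be the set of affine functions that coincide with $f$ on some non-empty open interval. Each is determined by an interval with rational endpoints, so $\Lambda$ is countable. Hence so is
$$\Lambda'=\{\lambda_1+\lambda_2-\lambda_3\mid\lambda_1,\lambda_2,\lambda_3\in\Lambda\}.$$

*Case 1: there is a $b$ such that $f(b)\ne\lambda(b)$ for all $\lambda\in\Lambda'$.*

**Claim.** The closed set $N=\{(u,w)\mid\Delta_b(u,w)=0\}$ has empty interior.

Suppose that $N$ contains a neighborhood of $(u_0,w_0)$. With $F(u)=f(b+u)-f(b)$, we have $F(u+w)=F(u)+F(w)$ on this neighborhood. Put $E(z)=F(u_0+w_0+z)-F(u_0+w_0)$. For all small $z,z'$, we get
$$E(z)=F(u_0+z)-F(u_0)=F(w_0+z)-F(w_0)$$
and
$$E(z+z')=F(u_0+z)+F(w_0+z')-F(u_0)-F(w_0)=E(z)+E(z').$$
Being continuous and additive near $0$, the function $E$ satisfies $E(z)=mz$ near $0$, for some $m$.

Let $b_1=b+u_0$, $b_2=b+w_0$, and $b_3=b+u_0+w_0$. We have shown that near $b_i$, the function $f$ coincides with $\lambda_i(x)=f(b_i)+m(x-b_i)$. Thus $\lambda_i\in\Lambda$. Since $b_1+b_2-b_3=b$ and $\Delta_b(u_0,w_0)=0$,
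$$(\lambda_1+\lambda_2-\lambda_3)(b)=f(b_1)+f(b_2)-f(b_3)=f(b).$$
This contradicts the choice of $b$ and proves the claim.

For $x,y\in S$, the map $(p,q)\mapsto(px,qy)$ is a homeomorphism of $\mathbb R^2$. So the set $\{(p,q)\mid(px,qy)\in N\}$ is nowhere dense. By Baire's theorem, some $(p,q)$ lies in none of these countably many sets.

*Case 2: the closed sets $\{x\mid f(x)=\lambda(x)\}$, for $\lambda\in\Lambda'$, cover $\mathbb R$.*

Let $K$ be the set of points that have no neighborhood on which $f$ is affine. It is closed, and $f$ is affine on every interval disjoint from $K$. In particular, $K\ne\emptyset$. By Baire's theorem applied to $K$, there are an open interval $J$ that meets $K$ and a $\lambda\in\Lambda'$ such that $f=\lambda$ on $K\cap J$.

Suppose that $c<c'$ are in $K\cap J$. Each component of $[c,c']\setminus K$ is an open interval on which $f$ is affine and at whose endpoints $f=\lambda$. Hence $f=\lambda$ on $[c,c']$, and so $K\cap(c,c')=\emptyset$. It follows that $K\cap J$ has at most two elements.

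Thus $K$ has an isolated point $b$. On each side of $b$, the function $f$ is affine near $b$, and the two slopes differ because $b\in K$. So there are $\gamma>0$, $m$, and $\kappa\ne0$ with $f(b+u)=f(b)+mu+\kappa|u|$ for $|u|\le\gamma$. For all $x,y\in(0,1]$, we obtain
$$\Delta_b(\gamma x,-\gamma y)=\kappa\gamma\,(|x-y|-x-y)=-2\kappa\gamma\min(x,y)\ne0.\qquad∎$$

### Proof of Theorem 3

A *network* is a sequence of simple layers with activation $f$ or $H$. A *quantity* of a network is a real function on pointed graphs that is obtained by applying a fixed affine map to the last feature vector. A *signal* for $\varphi$ is a quantity that is positive where $\varphi$ holds and $0$ elsewhere. It is *exact* if its values are in $\{0,1\}$. We use three observations.

- Every quantity is bounded, by induction on the layers. So signals can be rescaled to take values in $[0,1]$. We do this before each use.
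- Every quantity has countable range, since there are countably many pointed graphs up to isomorphism.
- We give every layer a constant non-zero component, namely $H(1)$ or a suitable $f(c)$. From the first layer on, each quantity $\sigma$ is then a *linear* function of the last feature vector. Its mean $\langle\sigma\rangle$ over the successors, which is $0$ if there are none, is the same linear function of the aggregated vector. A new layer can thus apply its activation function to any affine combination of quantities and their means.

With $a,\eta$ from Point 1 of Lemma 4, put
$$\rho(x)=\frac{f(a+\eta x)-f(a)}{f(a+\eta)-f(a)}.$$
Then $\rho(0)=0$, $\rho(1)=1$, and $\rho>0$ on $(0,1]$. One component of a new $f$-layer makes $\rho(\sigma)$ a quantity, and likewise for $\rho(\langle\sigma\rangle)$. If $\sigma$ is a signal for $\varphi$, then so is $\rho(\sigma)$. Whenever we add an $f$-layer, we carry along all existing signals in this way.

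**Claim.** For all $k\ge0$:

- $(\mathrm E_k)$ for each finite $\Phi\subseteq\Sigma_k$, some network with $k$ step layers has exact signals for all formulas in $\Phi$;
- $(\mathrm F_k)$ for each finite $\Phi\subseteq\Sigma_{k+1}$, some network with $k$ step layers has signals for all formulas in $\Phi$.

For $(\mathrm E_0)$, the input components are exact signals for the labels, and we carry them through two $f$-layers. The second layer also computes $\rho(\langle1\rangle)$. Then $1-\rho(\langle1\rangle)$ is an exact signal for $\Box\bot$.

To derive $(\mathrm F_k)$ from $(\mathrm E_k)$, start with exact signals $\sigma$ for the finitely many $\alpha\in\Sigma_k$ from which $\Phi$ is built. Then $1-\sigma$ is a signal for $\neg\alpha$. We treat the remaining subformulas one at a time, adding only $f$-layers. Let $\sigma,\sigma'$ be signals for $\psi,\psi'$.

*Case 1: $\psi\vee\psi'$.* Use $\sigma+\sigma'$.

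*Case 2: $\Diamond\psi$.* Add a layer and use $\rho(\langle\sigma\rangle)$.

*Case 3: $\psi\wedge\psi'$.* Let $S$ be the countable set of positive values of $\sigma$ and $\sigma'$, and take $b,p,q$ from Point 3 of Lemma 4. Add a layer with the components $f(b+p\sigma+q\sigma')$, $f(b+p\sigma)$, and $f(b+q\sigma')$. Then $d=\Delta_b(p\sigma,q\sigma')$ is a quantity, and $d\ne0$ exactly where $\sigma$ and $\sigma'$ are both positive. Choose $M>0$ with $|d|\le M$. By Point 2 of Lemma 4, one more layer makes $\tau(d/M)$ a quantity, and it is a signal for $\psi\wedge\psi'$.

To derive $(\mathrm E_{k+1})$ from $(\mathrm F_k)$, add one step layer that computes $H(\sigma)$ for each of the signals $\sigma$. This proves the claim.

Now let $\varphi\in\Sigma_{k+1}$, with signal $\sigma$ from $(\mathrm F_k)$. Add a layer that computes $f(a+\eta\sigma)$. This value exceeds $f(a)$ exactly where $\varphi$ holds.

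For $\neg\varphi$, apply Point 1 of Lemma 4 to $-f$. This gives $a',\eta'$ with $f(a'+\eta'x)<f(a')$ for $x\in(0,1]$. Then $f(a'+\eta'\sigma)\ge f(a')$ exactly where $\neg\varphi$ holds.

For a Boolean combination of $\Sigma_{k+1}$ formulas, compute one component $f(a+\eta\sigma)$ for each of them. Let $\mathsf{CLS}$ be the corresponding Boolean combination of strict thresholds, which is piecewise continuous. ∎

### Proof of Theorem 2

For non-affine $f$, the inclusion from right to left is Theorem 3 with $k=0$, together with $\mathrm{ML}\subseteq\mathrm{MSO}$. The other inclusion is due to Schönherr and Lutz, and is also the case $k=0$ of Theorem 5.

Let $f$ be affine. Consider trees of height $1$ with an unlabeled root in which a fraction $r$ of the leaves is labeled $\{P\}$ and the other leaves are unlabeled. The feature vectors of a leaf do not depend on $r$. By induction on the layers, those of the root are affine in $r$. So the output for $r=\frac12$ is the average of the outputs for $r=0$ and $r=1$. A threshold that rejects the latter two also rejects the former. Hence the GNN does not define $\Diamond P\wedge\Diamond\neg P$. ∎

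## C Proofs for Section 4

### Proof of Lemma 5

We use induction on the height of $s$. Since $s\approx_0t$, the roots have the same labels, and $s$ has children if and only if $t$ does. If neither has children, take $t_n=s$.

Otherwise, let $s_1,\dots,s_p$ be the children of $s$, listed with multiplicity. They are in $D$ by (S1). By Point 1 of Lemma 3, for each $i$ there is a child $u_i$ of $t$ with $s_i\preceq_{j+1}u_i$. The induction hypothesis gives trees $u_{i,n}\in D$ with $u_{i,n}\sim u_i$ and $X_j(u_{i,n})\to X_j(s_i)$. By (S2), we can also choose $r_1,\dots,r_q\in D$ that are bisimilar to the $q$ children of $t$, respectively.

Let $t_n$ have the root labels of $t$. Its children are $n$ copies of each $u_{i,n}$ and one copy of each $r_i$. Then $t_n\sim t$, so $t_n\in\mathcal T$ and $t_n\approx_js$. All children of $t_n$ are in $D$. As the $r_i$ do not depend on $n$,
$$Y_j(t_n)=\frac{n\sum_{i=1}^pX_j(u_{i,n})+\sum_{i=1}^qX_j(r_i)}{np+q}\ \longrightarrow\ \frac1p\sum_{i=1}^pX_j(s_i)=Y_j(s).$$
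By (S3), $Z_j(t_n)\to Z_j(s)$, and all but finitely many $t_n$ are in $D$. Discard the others. ∎

### Proof of Lemma 6

We use induction on $j$. The set $\mathcal T$ is $0$-stable. Conditions (S1) and (S2) are trivial. In (S3), $t_n\approx_0s$ gives $x^0(t_n)=x^0(s)$. The layers before $\ell_1$ are continuous, and their aggregated inputs converge by assumption. Hence $x^\ell(t_n)\to x^\ell(s)$ for all $\ell<\ell_1$, by induction on $\ell$.

Now let $j<k$, let $D$ be $j$-stable, and put $\ell=\ell_{j+1}$. We have $x^\ell(t)=g(Z_j(t))$, where $g$ is a projection followed by $\mathsf{COM}^\ell$. This function is piecewise continuous. For $s\in D$, let
$$A_s=\{Z_j(t)\mid t\in D,\ t\approx_{j+1}s\}.$$
Call $s\in D$ *regular* if $Z_j(s)\in\mathrm{Reg}(g,A_s)$.

**Claim 1.** Let $s$ be regular, and let $t_n\in D$ satisfy $t_n\approx_{j+1}s$ and $Z_j(t_n)\to Z_j(s)$. Then $t_n$ is regular for all large $n$, and $x^\ell(t_n)\to x^\ell(s)$.

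Indeed, let $U$ be an open neighborhood of $Z_j(s)$ such that $g|_{A_s\cap U}$ is continuous. For large $n$, we have $Z_j(t_n)\in A_s\cap U$. Since $A_{t_n}=A_s$, both statements follow.

Define $D'$ by recursion on the height: a tree is in $D'$ if it is a regular member of $D$ and all its children are in $D'$. We show that $D'$ is $(j+1)$-stable. Condition (S1) holds by definition. Condition (S2) follows from (S2) for $D$ and the next claim.

**Claim 2.** For all $s\in D$ and $\varepsilon>0$, there is an $s'\in D'$ with $s'\sim s$ and $\|Z_j(s')-Z_j(s)\|_\infty<\varepsilon$.

We use induction on the height of $s$, for all $\varepsilon$ simultaneously, and proceed in three steps.

1. By the density in Lemma 1, there is a regular $r\in D$ with $r\approx_{j+1}s$ and $\|Z_j(r)-Z_j(s)\|_\infty<\varepsilon/3$.

2. Since $r\preceq_{j+1}s$, Lemma 5 gives trees $u_n\in D$ with $u_n\sim s$ and $Z_j(u_n)\to Z_j(r)$. They satisfy $u_n\approx_{j+1}r$. By Claim 1, one of them, say $u$, is regular and satisfies $\|Z_j(u)-Z_j(r)\|_\infty<\varepsilon/3$. If $u$ has no children, then $u\in D'$ and we take $s'=u$.

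3. Otherwise, each child $c$ of $u$ is in $D$. It has smaller height than $s$, because $u\sim s$. By the induction hypothesis, there are $c_n\in D'$ with $c_n\sim c$ and $Z_j(c_n)\to Z_j(c)$. Obtain $w_n$ from $u$ by replacing each child $c$ with $c_n$. Then $w_n\sim u$ and $Y_j(w_n)\to Y_j(u)$. By (S3) for $D$, we have $w_n\in D$ for large $n$, and $Z_j(w_n)\to Z_j(u)$. By Claim 1, $w_n$ is regular for large $n$, and hence in $D'$. Take as $s'$ such a $w_n$ with $\|Z_j(w_n)-Z_j(u)\|_\infty<\varepsilon/3$.

This proves Claim 2.

It remains to verify (S3) for $D'$ and $j+1$. Let $s\in D'$, and let $t_n\in\mathcal T$ be such that $t_n\approx_{j+1}s$, all children of $t_n$ are in $D'$, and $Y_{j+1}(t_n)\to Y_{j+1}(s)$. Then also $t_n\approx_js$ and $Y_j(t_n)\to Y_j(s)$. By (S3) for $D$, we have $t_n\in D$ for large $n$, and $Z_j(t_n)\to Z_j(s)$.

By Claim 1, $t_n$ is regular for large $n$, and hence in $D'$. The same claim gives $x^\ell(t_n)\to x^\ell(s)$. Finally, each layer $m$ with $\ell<m<\ell_{j+2}$ is continuous, and $y^{m-1}(t_n)\to y^{m-1}(s)$ by assumption. By induction on $m$, we get $x^m(t_n)\to x^m(s)$. Thus $X_{j+1}(t_n)\to X_{j+1}(s)$, as required. ∎
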